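# Generic Identification of a 1D Homogeneous Network from One End

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper considers a chain of $N$ identical LTI subsystems, each with $n$ states, $m$ inputs and $p$ outputs, and with unknown couplings between neighbors. The Markov parameters of the chain are block Toeplitz except in two corners. We ask how much one corner determines, and give two answers for generic subsystems and exact data. First, let $\nu=\lceil n/\min\{m,p\}\rceil$ and $N\ge 2\nu+1$. Then $2\nu+2$ Markov parameters of the first $\nu+1$ subsystems yield all system matrices, up to similarity, by one rank factorization and linear equations. Second, let $n\ge2$ and $N\ge 4n-2$ be known. Then the response of the end subsystem to its own input determines all system matrices, up to similarity, one scaling of the couplings and, if $m=p=1$, transposition. For $m=p=1$ this fails when $N\le n$, so the required length is optimal within a factor of four. The proof rests on an inverse eigenvalue theorem for block tridiagonal Toeplitz matrices.**

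## I. Introduction

Chains of identical subsystems model vehicle platoons, periodic structures and discretized partial differential equations. The number of their parameters does not grow with their length, which suggests identifying them from a few subsystems.

Local identification methods for interconnected systems were developed in [2], [3]. The closest work is that of Yu, Verhaegen and Hansson [1]. They observed that the Markov parameters of a chain are block Toeplitz outside two corners, estimated the Toeplitz part from a cluster, and realized the subsystem from that part. Their realization step is a non-convex rank-constrained problem, whose solution is unique up to similarity under two rank conditions. The corners are not used.

Reconstruction from one end is classical in other settings. A symmetric tridiagonal matrix with positive off-diagonal entries is determined by one corner entry of its resolvent [4]. The uniqueness theorems in [5] for self-adjoint block Jacobi operators use entire $n\times n$ blocks, which amounts to exciting and measuring every state of a subsystem. For block Toeplitz matrices, the direct spectral problem is studied in [6], [7]. For networks with independent modules, [8] shows that generic local identifiability does not imply generic global identifiability, so a Jacobian computation alone cannot settle uniqueness.

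In this paper, we ask what the corners left out in [1] reveal when they are measured at a physical end of the chain. There are two main results, which to our knowledge are new.

*First*, a corner turns the generic realization problem into linear algebra (Theorem 1). This covers subsystems with one input or one output, for which the rank conditions of [1] never hold when $n\ge2$.

*Second*, the outermost entry of the corner is already enough (Theorem 3). In a generic chain of known order $n\ge2$ and known length $N\ge4n-2$, one scalar impulse response determines three dense $n\times n$ matrices and the input and output vectors, up to the transformations that always preserve this response. The main step shows that the poles alone leave finitely many candidates for the three matrices (Theorem 2).

Several tools are borrowed. Corner corrections to products of Toeplitz matrices appear in [6], the displacement operation comes from [9], and the factorization step follows Ho and Kalman [10]. We also use the theorem of Marcus and Moyls on rank-one preservers [11].

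Section II defines the problems. Section III shows the limits of the Toeplitz part. Sections IV and V give the two main results. Section VI works out an example, and Section VII concludes.

The following notation is used. $J$ is the $N\times N$ matrix with ones on its first superdiagonal and zeros elsewhere, $e_i$ is a unit vector, and $\operatorname{adj}$ is the adjugate. A property is *generic* if it holds outside a proper algebraic subset of the complex parameter space. It then holds for almost all real parameters.

## II. Preliminaries and Problem Definition

We consider the noise-free network of [1],

$$
\begin{aligned}
\Sigma_i:\quad x_i(k+1)&=A_lx_{i-1}(k)+Ax_i(k)+A_rx_{i+1}(k)+Bu_i(k),\\
y_i(k)&=Cx_i(k),\qquad i=1,\dots,N,
\end{aligned}\tag{1}
$$

where $x_0=x_{N+1}=0$ and $x_i,u_i,y_i$ have dimensions $n,m,p$. Write $\mathbf A=(A_l,A,A_r)$ and $\theta=(\mathbf A,B,C)$. A *similarity* replaces $\theta$ by $(Q^{-1}A_lQ,Q^{-1}AQ,Q^{-1}A_rQ,Q^{-1}B,CQ)$.

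A *symbol* is a matrix function $P(z)=P_lz^{-1}+P_0+P_rz$. It defines the block tridiagonal matrix

$$\mathcal T(P)=J^T\otimes P_l+I\otimes P_0+J\otimes P_r.$$

The global state matrix is $\mathcal A=\mathcal T(A(\cdot))$, where $A(z)=A_lz^{-1}+A+A_rz$. The blocks of the Markov parameters are

$$M_j(a,b)=C(\mathcal A^j)_{ab}B .$$

We assume that the blocks we use are known exactly. The block $M_j(a,b)$ is the response of $y_a$ at time $j+1$ to an impulse in $u_b$. For a stable network driven by mutually uncorrelated white inputs of unit covariance, it is also the stationary correlation $\mathbb E[y_a(k+j+1)u_b^T(k)]$. Neither description requires signals from other subsystems.

If $j<a+b<2N+2-j$, then $M_j(a,b)$ is the coefficient of $z^{b-a}$ in $CA(z)^jB$ [1, Lemmas 3 and 4]. These blocks form the *Toeplitz part*. The other blocks form the two *corners*.

**Problem 1:** Compute $n$ and $\theta$, up to similarity, from a number of blocks at one end that does not depend on $N$.

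**Problem 2:** Given $N$ and $n$, decide to what extent the single sequence $M_j(1,1)$ determines $\theta$.

## III. Breakdown of realization from the Toeplitz part

The realization theorem [1, Theorem 2] requires a matrix $\mathbf O_{j,k}$ to have full column rank and its dual $\mathbf C_{j,k}$ to have full row rank. The matrix $\mathbf O_{j,k}$ maps the initial states of $j$ consecutive subsystems, numbered $1,\dots,j$, to the free responses $y_i(t)$ with $0\le t<k$ and $t<i\le j-t$.

**Lemma 1.** *Let $n\ge2$. If $p=1$, no $\mathbf O_{j,k}$ has full column rank. If $m=1$, no $\mathbf C_{j,k}$ has full row rank.*

*Proof:* Let $p=1$ and $P=\eta^2A_l+\xi\eta A+\xi^2A_r$. The determinant of the observability matrix of $(C,P)$ is a form of degree $n(n-1)>0$ in $(\xi,\eta)$, so it vanishes at some $(\xi,\eta)\ne0$. At that point there is $v\neq0$ with $CP^tv=0$ for all $t$. The initial states $x_i(0)=\xi^{i-1}\eta^{j-i}v$ give $x_i(t)=\xi^{i-1-t}\eta^{j-i-t}P^tv$ for $t<i\le j-t$. They therefore form a null vector of $\mathbf O_{j,k}$. The second claim is dual. ■

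The Toeplitz part can even miss an instability. The next example adapts the two dimerizations of the Su–Schrieffer–Heeger chain [12].

**Example 1.** *Let $B=C^T=e_1$, and compare the symbols*

$$2\begin{bmatrix}1&1\\-1&-1\end{bmatrix},\qquad 2\begin{bmatrix}1&z\\-z^{-1}&-1\end{bmatrix}.$$

*They are conjugate by $\operatorname{diag}(1,z)$, which fixes $B$ and $C$, so the Toeplitz parts agree. The first network has $\mathcal A^2=0$. The second satisfies $y_N(k+1)=2y_N(k)+u_N(k)$ and is unstable for every $N$.*

## IV. State-space realization from a corner

### A. Displacement of the Markov parameters

Set $M_j(a,b)=0$ if $a=0$ or $b=0$. For $0\le a,b\le\nu$, define

$$
\begin{aligned}
K_{ab}&=M_{a+b}(a+1,b+1)-M_{a+b}(a,b),\\
L_{ab}&=M_{a+b+1}(a+1,b+1)-M_{a+b+1}(a,b).
\end{aligned}\tag{2}
$$

Let $O_a=CA_l^a$ and $R_b=A_r^bB$. For an $n\times n$ matrix $\Delta$, put

$$\dot O_a(\Delta)=\sum_{t=0}^{a-1}CA_l^t\Delta A_l^{a-t},\qquad \dot R_b(\Delta)=\sum_{t=1}^{b}A_r^t\Delta A_r^{b-t}B .$$

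Collect these blocks into block matrices $K,L$, block columns $O,\dot O$ and block rows $R,\dot R$.

**Lemma 2.** *If $N\ge2\nu+1$, then*

$$K=OR,\qquad L=\dot O(A)R+OAR+O\dot R(A).\tag{3}$$

*Proof:* The block $(\mathcal A^j)_{ab}$ is a sum over walks of length $j$ from $b$ to $a$ in $\{1,\dots,N\}$. A step up, a pause and a step down contribute $A_l$, $A$ and $A_r$, multiplied from right to left.

After a shift by one, $M_j(a+1,b+1)$ sums the walks from $b$ to $a$ in $\{0,\dots,N-1\}$. A walk from $b$ to $a$ through $N$ has length at least $2N-a-b>a+b+1$. Hence the differences in (2) sum exactly the walks that visit $0$.

The only such walk of length $a+b$ contributes $A_l^aA_r^b$. Those of length $a+b+1$ arise by inserting one pause into it. This gives (3). ■

The left factor of $K$ is generated by $A_l$ and the right factor by $A_r$. One factorization thus yields both couplings in a common basis, and $L$ is then linear in $A$.

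### B. Determining the system matrices

| **Algorithm 1** | Realization from one end |
|---|---|
| Step 1 | Form $K$ and $L$ by (2). |
| Step 2 | Set $n=\operatorname{rank}K$ and compute a rank factorization $K=OR$. |
| Step 3 | Set $C=O_0$ and $B=R_0$. Solve $O_aA_l=O_{a+1}$ and $A_rR_b=R_{b+1}$, $0\le a,b<\nu$. |
| Step 4 | Solve the second equation of (3) for $A$. |

**Theorem 1.** *Suppose that the following assumptions are satisfied:*

1) *$N\ge2\nu+1$;*
2) *$(C,A_l)$ is observable and $(A_r,B)$ is controllable, both with index at most $\nu$;*
3) *$A_r$ is nonsingular and $(C,A_r^{-1}A_l)$ is observable.*

*Then the linear equations in Algorithm 1 have unique solutions, and the algorithm returns $\theta$ up to similarity. Any subsystem of order at most $n$ with the same $K$ and $L$ is similar to $\theta$. Assumptions 2) and 3) hold generically for $\nu=\lceil n/\min\{m,p\}\rceil$.*

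*Proof:* By 2), $K$ has rank $n$, and each of its rank factorizations has the form $(OQ)(Q^{-1}R)$. The first $\nu$ blocks of each factor already have rank $n$. Step 3 therefore returns $CQ$, $Q^{-1}B$, $Q^{-1}A_lQ$ and $Q^{-1}A_rQ$. We may take $Q=I$.

For Step 4, suppose that

$$\dot O(\Delta)R+O\Delta R+O\dot R(\Delta)=0.$$

Applying a right inverse of $R$ shows that $\dot O=OS_1$ for some $S_1$. A left inverse of $O$ then gives $\dot R=-S_2R$, where $S_2=S_1+\Delta$. Substitute these expressions into

$$\dot O_0=0,\quad \dot O_{a+1}=(\dot O_a+O_a\Delta)A_l,\quad \dot R_{b+1}=A_r(\dot R_b+\Delta R_b).$$

By 2), we obtain

$$CS_1=0,\qquad A_lS_1=S_2A_l,\qquad A_rS_1=S_2A_r .$$

Thus $S_1$ commutes with $A_r^{-1}A_l$, and $C(A_r^{-1}A_l)^tS_1=0$ for all $t$. By 3), $S_1=0$. Hence $S_2=0$ and $\Delta=0$.

A competing subsystem of order at most $n$ supplies a rank factorization of $K$ and solves the same equations, so it is similar to $\theta$. Finally, the generic observability and controllability indices are $\lceil n/p\rceil$ and $\lceil n/m\rceil$, and 3) is a nonempty Zariski-open condition. ■

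## V. Identification from a single corner entry

In this section $n\ge2$. Let $X(\lambda)$ be the leading $n\times n$ block of $(\lambda I-\mathcal A)^{-1}$. The data are the coefficients of

$$CX(\lambda)B=\sum_{j\ge0}M_j(1,1)\lambda^{-j-1}.$$

### A. Unavoidable ambiguities

The *scaling* $\mathbf A_c=(cA_l,A,c^{-1}A_r)$, with $c\ne0$, conjugates $\mathcal A$ by $\operatorname{diag}(c^i)\otimes I$. It leaves $X$ unchanged. Two triples, or two subsystems, are *equivalent* if they differ by a similarity and a scaling.

The *transposed* triple $\mathbf A^*=(A_r^T,A^T,A_l^T)$ has global matrix $\mathcal A^T$ and corner block $X^T$. If $m=p=1$, the subsystem $\theta^*=(\mathbf A^*,C^T,B^T)$ therefore produces the same data as $\theta$.

We shall show that a generic chain with $N\ge4n-2$ has no further ambiguity.

### B. Information contained in the poles

Let $\chi_{\mathbf A}(\lambda)=\det(\lambda I-\mathcal A)$.

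**Lemma 3.** *If $N\ge4n-2$, the Jacobian of $\mathbf A\mapsto\chi_{\mathbf A}$ has generic rank at least $2n^2$.*

**Lemma 4.** *If $N\ge4n-2$, the $n^2$ entries of $X(\lambda)$ are generically linearly independent over $\mathbb C$.*

The proofs are given in Appendices A and B.

**Definition 1.** *A triple is called regular if:*

1) *$A_l$ and $A_r$ are nonsingular and have nonzero traces;*
2) *$A$ and $A_rA_l$ have no common invariant subspace other than $0$ and $\mathbb C^n$;*
3) *the entries of $X$ are linearly independent over $\mathbb C$.*

These conditions are Zariski open and are preserved by equivalence and transposition. By Lemma 4, regularity is generic when $N\ge4n-2$.

**Theorem 2.** *Let $N\ge4n-2$ and let $\mathbf A$ be generic. Then the triples of $n\times n$ matrices with characteristic polynomial $\chi_{\mathbf A}$ form finitely many equivalence classes, all regular. If $N<2n$, they form infinitely many classes.*

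*Proof:* Equivalence classes are orbits of the connected group $GL_n\times\mathbb C^*$. Scalar similarities act trivially, so orbits have dimension at most $n^2$. If $N<2n$, every nonempty fiber of $\mathbf A\mapsto\chi_{\mathbf A}$ has dimension at least $3n^2-Nn>n^2$. This proves the last claim.

Let $\mathbf A$ be regular. If $(Q,c)$ fixes it, then $c=1$ by the trace condition, and $Q$ is scalar by Schur's lemma. Its orbit thus has dimension exactly $n^2$.

This orbit is also closed. Suppose that $P_k\mathbf A_{c_k}P_k^{-1}\to\mathbf A'$ with $\|P_k\|=1$. The two traces force $c_k\to c\ne0$. A limit point $P\neq0$ of $P_k$ satisfies $P\mathbf A_c=\mathbf A'P$. Its kernel is invariant under $A_l,A,A_r$, so $P$ is nonsingular.

Now let $N\ge4n-2$. By Lemma 3 and the orbit dimension, the image of $\mathbf A\mapsto\chi_{\mathbf A}$ has dimension exactly $2n^2$. By the fiber dimension theorem [13, §I.8], all components of a generic fiber have dimension $n^2$. The non-regular triples form a set of dimension less than $3n^2$. The same theorem, applied to each component of that set, shows that it meets a generic fiber in dimension less than $n^2$.

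Each component of the fiber therefore contains a regular triple. Since the group is connected, it contains the orbit of that triple. The orbit is closed and has the same dimension, so it equals the component. ■

### C. Uniqueness of the subsystem

The whole block $X$ determines the triple, as the next lemma shows.

**Lemma 5.** *Let $N\ge3$ and let $\mathbf A$ be regular. If $\mathbf A'$ has the same corner block $X$, then $\mathbf A'=\mathbf A_c$ for some $c\neq0$.*

*Proof:* Let $Y$ be the corner block for length $N-1$. A Schur complement gives $X^{-1}=\lambda I-A-A_rYA_l$, where

$$Y=\lambda^{-1}I+\lambda^{-2}A+\lambda^{-3}(A^2+A_rA_l)+\cdots.$$

Hence $A'=A$ and $A_r'Y'A_l'=A_rYA_l$. In particular, $A_r'A_l'=A_rA_l$.

Put $S=A_r^{-1}A_r'$, which is nonsingular. Then $A_l'=S^{-1}A_l$ and $SY'S^{-1}=Y$. The coefficients of $\lambda^{-2}$ and $\lambda^{-3}$ show that $S$ commutes with $A$ and $A_rA_l$. So $S$ is scalar. ■

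It remains to pass from one scalar function to the block $X$. This is possible because the finite list in Theorem 2 does not depend on $B$ or $C$.

**Theorem 3.** *Let $n\ge2$ and $N\ge4n-2$, and let $\theta$ be generic. Let $\theta'$ be any subsystem of the same dimensions whose chain of length $N$ satisfies*

$$M_j'(1,1)=M_j(1,1),\qquad 0\le j<2Nn .$$

1) *If $m+p\ge3$, then $\theta'$ is equivalent to $\theta$.*
2) *If $m=p=1$, then $\theta'$ is equivalent to $\theta$ or to $\theta^*$, and these two classes are distinct.*

*In contrast, if $m=p=1$ and $N\le n$, a generic $\theta$ shares the whole sequence $M_j(1,1)$ with infinitely many inequivalent subsystems.*

*Proof:* *Step 1: the poles agree.* Both networks have order $Nn$, so the data imply $C'X'B'=CXB$. Let $C_i$ denote the rows of $C$ and $B_j$ the columns of $B$.

Generically $C_1XB_1$ has McMillan degree $Nn$. Indeed, this open condition holds when $\mathcal A$ is the adjacency matrix of a path on $Nn$ vertices and $B_1=C_1^T=e_1$. Hence $\chi_{\mathbf A'}=\chi_{\mathbf A}$. By Theorem 2, $\mathbf A'$ lies in one of finitely many regular classes that depend only on $\mathbf A$.

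*Step 2: the sets of scalar responses agree.* For a regular triple, define

$$\mathcal S(\mathbf A)=\{\operatorname{tr}(ZX(\lambda)):\ Z\in\mathbb C^{n\times n},\ \operatorname{rank}Z\le1\}.$$

This set depends only on the class of $\mathbf A$, and it lies in the finite-dimensional space of strictly proper functions with denominator $\chi_{\mathbf A}$. The map $Z\mapsto\operatorname{tr}(ZX)$ is injective by regularity. So $\mathcal S(\mathbf A)$ is a closed irreducible variety of dimension $2n-1$.

If $\mathcal S(\mathbf A')\ne\mathcal S(\mathbf A)$, their intersection is therefore a proper closed subset of $\mathcal S(\mathbf A)$. Only finitely many such subsets occur, and for generic $(B,C)$ the function $C_1XB_1$ avoids them all. Since $C_1XB_1=C_1'X'B_1'$, we conclude that $\mathcal S(\mathbf A')=\mathcal S(\mathbf A)$.

*Step 3: the corner blocks agree.* These two sets have the same linear span. Hence there is a linear bijection $\Lambda$ of $\mathbb C^{n\times n}$ such that

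$$\operatorname{tr}(ZX)=\operatorname{tr}(\Lambda(Z)X')\quad\text{for all }Z,$$

and $\Lambda$ sends rank-one matrices to rank-one matrices. By [11], every such map has the form $Z\mapsto PZQ$ or $Z\mapsto PZ^TQ$ with $P,Q$ nonsingular.

Thus $QX'P$ equals $X$ or $X^T$. The coefficient of $\lambda^{-1}$ gives $QP=I$. After applying a similarity to $\theta'$, we have $X'=X$ or $X'=X^T$.

*Step 4: the subsystems agree.* Suppose that $X'=X$. Lemma 5 gives $\mathbf A'=\mathbf A_c$, and independence of the entries of $X$ gives $B_j'C_i'=B_jC_i$ for all $i,j$. So $B'=\gamma B$ and $C'=\gamma^{-1}C$ for some $\gamma\neq0$, which is a scalar similarity.

Suppose instead that $X'=X^T$. Then $\mathbf A'$ is a scaling of $\mathbf A^*$, and $B_j'C_i'=C_i^TB_j^T$. If $m=p=1$, this says that $\theta'$ is equivalent to $\theta^*$. In general it forces all columns of $B$ to be parallel and all rows of $C$ to be parallel, which is not generic when $m+p\ge3$.

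The triples $\mathbf A$ and $\mathbf A^*$ are generically inequivalent, since equivalence would imply

$$\operatorname{tr}(A_l^2)/(\operatorname{tr}A_l)^2=\operatorname{tr}(A_r^2)/(\operatorname{tr}A_r)^2.$$

We have proved 1) and 2) for generic $\mathbf A$ and, given $\mathbf A$, for generic $(B,C)$. The set of $\theta$ where they fail is constructible by Chevalley's theorem [13, §I.8]. It contains no nonempty Zariski-open set, so it lies in a proper algebraic subset.

*Step 5: short chains.* Let $m=p=1$ and $N\le n$. The data are determined by the $2Nn\le2n^2$ numerator and denominator coefficients of $CXB$, whereas $\theta$ has $3n^2+2n$ entries. By the constant rank theorem, the level set through a generic real or complex $\theta$ has dimension at least $n^2+2n$. An equivalence class has dimension at most $n^2+1$. ■

**Remark 1.** *The remaining ambiguity acts on the network in an explicit way. Scaling multiplies $M_j(a,b)$ by $c^{a-b}$, and for $m=p=1$ transposition exchanges $a$ and $b$. Under the assumptions of Theorem 3, the end response therefore determines the response of every subsystem to its own input. When $m+p\ge3$, one additional nonzero entry of $M_1(2,1)=CA_lB$ fixes $c$ and determines $\theta$ up to similarity.*

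## VI. Illustrative example

We run Algorithm 1 with $n=\nu=2$, $N\ge5$, $B=C^T=e_1$ and

$$A_l=\begin{bmatrix}0&1\\0&1\end{bmatrix},\quad A=\begin{bmatrix}0&2\\0&0\end{bmatrix},\quad A_r=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

The assumptions of Theorem 1 hold. By Lemma 1, the rank conditions of [1] do not. Steps 1 and 2 give

$$K=\begin{bmatrix}1&0&1\\0&1&0\\0&1&0\end{bmatrix}=\begin{bmatrix}1&0\\0&1\\0&1\end{bmatrix}\begin{bmatrix}1&0&1\\0&1&0\end{bmatrix},$$

and Step 3 returns $C,B,A_l,A_r$. With $A=(a_{ij})$ unknown, four of the equations in Step 4 read

$$
\begin{aligned}
a_{11}&=L_{00}=0,& a_{12}+a_{21}&=L_{01}=2,\\
a_{21}&=L_{10}=0,& 2a_{11}+a_{12}+a_{22}&=L_{11}=2 .
\end{aligned}
$$

Their only solution is the true $A$.

## VII. Conclusion

One corner of the Markov parameters of a sufficiently long generic chain determines its subsystem by linear algebra. If $N\ge4n-2$, the outermost entry alone determines the subsystem up to the unavoidable ambiguities. For scalar signals, the shortest length at which this holds lies between $n+1$ and $4n-2$.

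The exact threshold remains open. Theorem 3 is a uniqueness result for exact data and gives neither an efficient algorithm nor a sensitivity bound. Couplings constrained to have low rank are not generic in our sense and need a separate analysis.

## Appendix A
## Proof of Lemma 3

Fix $N$ and use induction on the order. For order one, the eigenvalues are $A+2\sqrt{A_lA_r}\cos(k\pi/(N+1))$, $1\le k\le N$, so the rank is $2$. Now let $r=n-1\ge1$, so that $N-2\ge4r$.

*Step I: adding one state.* Let $H,V,W$ be symbols of sizes $r\times r$, $r\times1$ and $1\times r$. Let $\mathcal H,\mathcal V,\mathcal W$ be their images under $\mathcal T$. Consider

$$A(z)=\begin{bmatrix}H(z)&\epsilon V(z)\\ \epsilon W(z)&\epsilon z+\epsilon^2(\alpha+\beta z^{-1})\end{bmatrix},$$

and write $\chi_{\mathbf A}=\sum_j\chi_j\lambda^j$. At $\epsilon=0$, the $\chi_j$ with $j\ge N$ are the coefficients of $\det(\lambda I-\mathcal H)$.

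For nonsingular $\mathcal H$, a Schur complement gives

$$\chi_{\mathbf A}(\epsilon s)=\epsilon^N\det(\epsilon sI-\mathcal H)\det\big(sI-J-\epsilon E+O(\epsilon^2)\big),$$

where $E=\alpha I+\beta J^T-\mathcal W\mathcal H^{-1}\mathcal V$. The last determinant equals

$$s^N-\epsilon\sum_{k=0}^{N-1}s^{N-1-k}\operatorname{tr}(J^kE)+O(\epsilon^2).$$

Comparing coefficients gives, for $0\le k<N$,

$$(-1)^{Nr}\epsilon^{-k-2}\chi_{N-1-k}=\phi_k-\det\mathcal H\cdot\operatorname{tr}\big(J^k(\alpha I+\beta J^T)\big)+O(\epsilon),\tag{4}$$

where

$$\phi_k=\operatorname{tr}\big(J^k\,\mathcal W\operatorname{adj}(\mathcal H)\,\mathcal V\big).$$

The rescaled coefficients in (4) are polynomials in $\epsilon$ and the parameters. A nonzero Jacobian minor at $\epsilon=0$ stays nonzero for small $\epsilon\neq0$. It therefore suffices to show that the limit map

$$(H,V,W,\alpha,\beta)\mapsto\Big(\det(\lambda I-\mathcal H);\ (\phi_k)_{k=2}^{N-1};\ \phi_0-N\alpha\det\mathcal H,\ \phi_1-(N-1)\beta\det\mathcal H\Big)$$

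has generic rank at least $2n^2=2r^2+4r+2$.

The first group of outputs has rank at least $2r^2$ by induction. The variables $\alpha,\beta$ affect only the last group and contribute $2$. The first group is unchanged when $V,W$ vary. It is also unchanged when $z$ is replaced by $z/c$ in $H,V,W$, which multiplies $\phi_k$ by $c^k$. Hence it suffices to show that

$$\Phi_H:(c,V,W)\mapsto(c^k\phi_k)_{k=2}^{N-1}$$

has generic rank at least $4r$ for generic $H$. Its Jacobian minors are polynomial in $H$, so one such $H$ is enough. We choose one for which $\mathcal H$ is singular.

*Step II: choice of $H$.* Suppose that the outer coefficients of $H$ are nonsingular and that $z^r\det H(z)$ has distinct roots $\zeta_1,\dots,\zeta_{2r}$. Let $v_\mu$ and $w_\mu$ be right and left null vectors of $H(\zeta_\mu)$. The pairs $(v_\mu,\zeta_\mu v_\mu)$ are eigenvectors of the block companion matrix for distinct eigenvalues, so they form a basis of $\mathbb C^{2r}$. The same holds for $(w_\mu,\zeta_\mu w_\mu)$.

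Right and left null vectors $\xi,\eta$ of $\mathcal H$, extended by zero at the indices $0$ and $N+1$, solve the three-term recurrences of $H$. Thus

$$\xi_i=\sum_\mu\gamma_\mu\zeta_\mu^{i}v_\mu,\qquad \eta_i=\sum_\mu\gamma'_\mu\zeta_\mu^{-i}w_\mu,\qquad 0\le i\le N+1 .\tag{5}$$

We claim that $H$ can be chosen so that $\mathcal H$ has a one-dimensional kernel and all $\gamma_\mu,\gamma'_\mu$ are nonzero.

Start from $H^0=\operatorname{diag}(h_1,\dots,h_r)$, where

$$h_a(z)=z+z^{-1}-\omega_a-\omega_a^{-1},\qquad \omega_1=e^{\pi\sqrt{-1}/(N+1)},\qquad \omega_a=a\ \ (a\ge2).$$

Zero is a simple eigenvalue of $\mathcal T(H^0)$. Its eigenvector has first component $\sigma_i=\omega_1^i-\omega_1^{-i}$ at position $i$, and its other components vanish. Near $H^0$, the set $\{\det\mathcal H=0\}$ is therefore a connected complex manifold, on which the kernel is one-dimensional and all quantities in (5) can be chosen analytically. It suffices to show that no coefficient vanishes identically there.

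The coefficients $\gamma_\mu$ of the roots $\omega_1^{\pm1}$ are nonzero at $H^0$. For $a\ge2$, put $\tau z$ in entry $(a,1)$ of $H^0$, with $\tau\ne0$ small. The symbol is triangular, so $\mathcal H$ remains singular. Component $a$ of its null vector is

$$-\tau\sigma_{i+1}/h_a(\omega_1)+\gamma_+a^i+\gamma_-a^{-i}.$$

Let $\kappa=\tau\sigma_1/h_a(\omega_1)\ne0$. Since $\sigma_{N+2}=-\sigma_1$, the boundary conditions read

$$\gamma_++\gamma_-=\kappa,\qquad\gamma_+a^{N+1}+\gamma_-a^{-N-1}=-\kappa .$$

As $a^{\pm(N+1)}\neq-1$, neither $\gamma_+$ nor $\gamma_-$ is zero. These are the coefficients of the roots $a^{\pm1}$. The substitution $H(z)\mapsto H(1/z)^T$ fixes $H^0$ and transposes $\mathcal H$, so the same argument covers the $\gamma'_\mu$. The claim follows.

*Step III: reduction to polynomial multiplication.* For this $H$, normalize $\eta$ so that $\operatorname{adj}\mathcal H=\xi\eta$. By (5), for $1\le i\le N$,

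$$(\mathcal W\xi)_i=\sum_\mu\gamma_\mu\zeta_\mu^i\,W(\zeta_\mu)v_\mu,\qquad(\eta\mathcal V)_i=\sum_\mu\gamma'_\mu\zeta_\mu^{-i}\,w_\mu V(\zeta_\mu).$$

By the basis property in Step II, the numbers $W(\zeta_\mu)v_\mu$ and $w_\mu V(\zeta_\mu)$ can be prescribed freely. Hence

$$f_a=(\mathcal W\xi)_{N-a},\qquad g_a=(\eta\mathcal V)_{1+a},\qquad 0\le a<N,$$

are two arbitrary linear combinations of the sequences $\zeta_\mu^{-a}$. Equivalently, they are the first $N$ Taylor coefficients of $f(t)/\delta(t)$ and $g(t)/\delta(t)$. Here $\delta(t)=\prod_\mu(1-t/\zeta_\mu)$, and $f,g$ are arbitrary polynomials of degree at most $2r-1$.

The trace $\phi_k$ sums the $k$-th subdiagonal of $(\mathcal W\xi)(\eta\mathcal V)$, so

$$\phi_{N-1-j}=\sum_{a+b=j}f_ag_b .$$

Thus $\phi_{N-1},\dots,\phi_{N-4r}$ are the first $4r$ Taylor coefficients of $fg/\delta^2$. All of them occur in $\Phi_H$, because $N-4r\ge2$.

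Every complex polynomial of degree at most $4r-2$ is such a product $fg$. For fixed $c\ne0$, these $4r$ coordinates of $\Phi_H$ therefore fill the hyperplane

$$\{F\in\mathbb C[t]/(t^{4r}):\ \text{the coefficient of }t^{4r-1}\text{ in }\delta(t/c)^2F(t)\text{ is }0\}.$$

We have $\delta(0)=1$ and $\deg\delta=2r$, so $\delta^2\not\equiv1\pmod{t^{4r}}$. The hyperplane consequently varies with $c$. The closure of the projected image is irreducible and contains two distinct hyperplanes, so it is all of $\mathbb C^{4r}$. Hence $\Phi_H$ has generic rank at least $4r$, which completes the induction. ■

## Appendix B
## Proof of Lemma 4

The entries of $X$ are independent exactly when its values span $\mathbb C^{n\times n}$. This condition is Zariski open, so one example suffices. We again use induction on the order, the case of order one being trivial.

Let $r=n-1$ and let $\mathbf 1\in\mathbb C^r$ be the vector of ones. Put $\mathcal V=I_N\otimes\mathbf 1$ and $E_1=e_1\otimes I_r$.

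*Step I: choice of $H$.* We claim that for a generic $r\times r$ symbol $H$, the matrix $\mathcal H=\mathcal T(H)$ is nonsingular and the linear map

$$\psi\mapsto\big(E_1^T\mathcal H^{-1}\mathcal V\psi,\ \ \psi^T\mathcal V^T\mathcal H^{-1}E_1,\ \ e_1^T\psi\big)\tag{6}$$

sends $\mathbb C^N$ onto $\mathbb C^{2r+1}$.

It is enough to check one $H$. Take it diagonal, with entries $h_a=z^{-1}(z-\zeta_a)(z-\zeta_a')$, where the $2r$ roots are distinct real numbers greater than one. Each $\mathcal T(h_a)$ is nonsingular, since $\zeta_a^{N+1}\ne(\zeta_a')^{N+1}$. The first column of its inverse is a nonzero combination of the sequences $\zeta_a^i$ and $(\zeta_a')^i$. The first row is a nonzero combination of $\zeta_a^{-i}$ and $(\zeta_a')^{-i}$.

These $4r$ geometric sequences have distinct ratios, and $N-1\ge4r$. By the Vandermonde determinant, they are independent on $2\le i\le N$. The $r$ rows, the $r$ columns and $e_1$ are therefore independent, which proves the claim.

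Fix a generic $H$ with this property. By induction, we may also assume that the values of its corner block $X_H$ span $\mathbb C^{r\times r}$.

*Step II: two limits.* Take

$$A(z)=\begin{bmatrix}H(z)&\epsilon\mathbf 1\\ \epsilon\mathbf 1^T&\epsilon(z+z^{-1})\end{bmatrix}.$$

Let $\tilde X$ be its corner block with the last diagonal entry multiplied by $\epsilon$. For $\epsilon\neq0$, this rescaling does not affect independence.

For fixed $\lambda\ne0$ outside the spectrum of $\mathcal H$, we have $\tilde X(\lambda)\to\operatorname{diag}(X_H(\lambda),0)$ as $\epsilon\to0$. These limits span all matrices supported in the leading $r\times r$ block.

For fixed $s$ outside the spectrum of $J+J^T$, put $\psi=(sI-J-J^T)^{-1}e_1$. Block inversion gives

$$\tilde X(\epsilon s)\to\begin{bmatrix}-E_1^T\mathcal H^{-1}E_1&-E_1^T\mathcal H^{-1}\mathcal V\psi\\-\psi^T\mathcal V^T\mathcal H^{-1}E_1&e_1^T\psi\end{bmatrix}.$$

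As $s$ varies, $\psi$ spans $\mathbb C^N$, because $e_1$ is cyclic for $J+J^T$. By (6), the last rows and columns of these limits span the remaining $2r+1$ coordinates.

Some $n^2$ of the limit matrices thus form a basis of $\mathbb C^{n\times n}$. The corresponding values of $\tilde X$ form a basis for small $\epsilon\ne0$. ■
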